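# An elementary proof of the stochastic mean-field theory of critically balanced neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the fluctuations of single neurons can survive in the activity of an arbitrarily large population is a basic question about cortical dynamics. Hayakawa and Fukai found that they do when strong excitation and inhibition are critically balanced. Using a formal path integral, they derived a mean-field theory in which the mean activity remains random. Here we prove that theory on every finite time interval, for i.i.d. synaptic disorder and i.i.d. initial states with finite fourth moments. This includes the Gaussian disorder of the original calculation. Finely tuned weights, untuned weights, and inputs to $\sqrt N$ neurons are treated together. The main observation is that, once the mean activity is prescribed, the excitatory and inhibitory labels can be shuffled. The difference between the two populations is then a sampling error, and it converges to a Gaussian field indexed by the prescribed path. Restoring the feedback gives a scalar equation whose law is read off by Cholesky elimination. No path integral, saddle point, functional Jacobian, or assumed exchange of limits is needed.

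## I. Introduction

Cortical activity fluctuates both in single cells and in signals pooled over many cells. Randomly connected networks are a standard setting in which to ask how these two levels are related. Their mean-field theory (MFT) replaces the input to a neuron by a Gaussian process with a self-consistent covariance [1, 2]. Rigorous versions are available for networks with noise [3–6]. In these theories, population averages become deterministic as the network grows.

Strong excitation and inhibition do not by themselves change this conclusion, because dominant inhibition pins the population activity [7, 8]. Hayakawa and Fukai [9] considered the critical case, in which the mean excitatory and inhibitory weights are exactly opposite. The difference between two sums of $N$ firing rates, divided by $\sqrt N$, is then fed back to every neuron. In their MFT, this random signal drives the mean activity, and the mean activity in turn sets the covariance of the signal.

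The difficulty is that the summed rates depend on their own sum. Ref. [9] handles this with a generating functional, several auxiliary fields, and a saddle-point evaluation. The calculation assumes that the limits of zero noise, zero time step, and infinite size commute, and it identifies a normalizing Jacobian heuristically. The usual stability estimates do not supply the missing justification, since the weight matrix has norm of order $\sqrt N$.

In this study, we give a direct proof for finite times, assuming i.i.d. disorder and i.i.d. initial states with finite fourth moments. It has three steps.

1. We prescribe the mean activity, which leaves a network with a bounded weight matrix.
2. We shuffle the population labels, which makes the feedback signal a sum over a random sample.
3. We restore the feedback, which is now a scalar equation driven by a Gaussian field.

The conventional MFT needed in the first step is also proved here. The classical facts that we quote are stated in Appendix A.

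## II. Model

The network has $n=2N$ neurons, divided into populations $E$ and $I$ of size $N$. Put $v_i=1$ on $E$ and $v_i=-1$ on $I$. With $\phi=\tanh$, the dynamics on a fixed interval $[0,T]$ are

$$
\dot h=-h+J\phi(h)+\widetilde I(t)1_S,\qquad J_{ij}=\frac{\sigma_0\mathcal J_{ij}+g_0v_j}{\sqrt N}.\tag{1}
$$

The parameters $\sigma_0,g_0\ge0$ are arbitrary. The input $\widetilde I$ is continuous, possibly zero, and is applied to a fixed set $S\subset E$ of $s=\lfloor\sqrt N\rfloor$ neurons. Equation (1) is the *untuned* model. In the *finely tuned* model, we subtract from $\mathcal J_{ij}$ the mean of $\mathcal J_{ij'}$ over all $j'$ in the population of $j$.

**Assumptions.** The $\mathcal J_{ij}$ are i.i.d., with a fixed law of mean zero, variance one, and finite fourth moment. The $h_i(0)$ are i.i.d. and independent of $\mathcal J$, with a fixed law $\nu$ of mean $m_0$ and finite fourth moment.

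Some symmetry of the initial state is necessary. If $h(0)=v$, for example, the initial feedback is of order $\sqrt N$.

We write $\langle x\rangle=n^{-1}\sum_ix_i$ and $\|x\|=\langle x^2\rangle^{1/2}$. Products of vectors are taken coordinatewise, and a number is identified with a constant vector. Set $\tau=1$ for the finely tuned model and $\tau=0$ otherwise, and define

$$
\sigma=\sqrt2\sigma_0,\quad g=\sqrt2g_0,\quad W=\frac{\sigma\mathcal J}{\sqrt n},\quad Px=x-\tau\langle x\rangle,\quad Lx(t)=\int_0^te^{-(t-r)}x(r)\,dr .
$$

Both models then take the form

$$
Jx=W\big(Px-\tau v\langle vx\rangle\big)+g\sqrt n\,\langle vx\rangle.\tag{2}
$$

The macroscopic drive and the mean activity are

$$
\eta_N=\sqrt n\,\langle v\phi(h)\rangle,\qquad m_N=e^{-t}m_0+gL\eta_N .
$$

The microscopic deviations are $\delta h_i=h_i-m_N$, and the microscopic drives are $\zeta_i=(J\phi(h))_i-g\eta_N$. We also put $\iota=L\widetilde I$.

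## III. Mean-field theory

This section states the equations of Ref. [9].

### A. Finely tuned weights

Let $m$ be a Lipschitz path with $m(0)=m_0$. The *single-neuron problem* for $m$ is

$$
(1+\partial_t)\delta h=\zeta,\qquad m_0+\delta h(0)\sim\nu,
$$

where $\zeta$ is a centered, mean-square continuous Gaussian process independent of $\delta h(0)$. Let $\overline\phi(t)$ and $C(t,t')$ be the mean and covariance of $\phi(m+\delta h)$, and let $D(t,t')$ be the covariance of $\delta h$. Self-consistency requires

$$
\mathbb E\,\zeta(t)\zeta(t')=(1+\partial_t)(1+\partial_{t'})D(t,t')=2\sigma_0^2\,C(t,t').\tag{3}
$$

Thus $\delta h$ is Gaussian apart from the transient $e^{-t}\delta h(0)$. It is exactly Gaussian when $\nu$ is Gaussian or a point mass.

The mean activity itself obeys

$$
\dot m=-m+\sqrt2g_0\,\eta,\qquad p(\eta)\propto\exp\Big(-\tfrac12\eta^{\mathsf T}C^{-1}\eta-F\Big),\tag{4}
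$$

where $C$ and the normalization $F$ depend on $\eta$ through $m$.

As in Ref. [9], this density is understood on a time grid $t_k=k\Delta$ with $\Delta\to0$. Precisely, hold the drive at the value $\eta_k$ on $[t_k,t_{k+1})$ and set

$$
\eta_k=\sum_{l\le k}H_{kl}\,\xi_l,\qquad HH^{\mathsf T}=[C(t_k,t_l)].\tag{5}
$$

Here the $\xi_l$ are independent standard Gaussians. The matrix $H$ is the lower-triangular Cholesky factor, with a zero column wherever a pivot vanishes. Row $k$ of $H$ involves $m$ only up to time $t_k$, and hence only $\eta_0,\dots,\eta_{k-1}$. Equation (5) is therefore an explicit recursion. We call the resulting paths $(m^\Delta,\eta^\Delta)$.

When the matrices are nonsingular, multiplying the conditional densities of the $\eta_k$ gives Eq. (4) with $F=\frac12\ln\det C$. This agrees with the normalization of Ref. [9],

$$
F=\ln\det\Big[\Big(1-\frac{\partial H}{\partial\eta}H^{-1}\eta\Big)^{-1}H\Big],
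$$

when the square root $H$ there is the Cholesky factor. Indeed, the matrix subtracted from the identity is then strictly lower triangular.

### B. Untuned weights and external inputs

For untuned weights, the right-hand side of Eq. (3) becomes $2\sigma_0^2[C(t,t')+\overline\phi(t)\overline\phi(t')]$. The matrix in Eqs. (4) and (5) is still $C$.

In either model, an input changes the equation for the mean activity to

$$
\dot m=-m+\sqrt2g_0\,\eta+g_0\widetilde\phi,\qquad \widetilde\phi=\mathbb E\,\phi(m+\delta h+\iota)-\overline\phi.\tag{6}
$$

In the recursion, $\widetilde\phi$ is also held at its value at $t_k$ on $[t_k,t_{k+1})$.

## IV. Results

### A. The limit of large networks

**Theorem.** *Under the assumptions of Sec. II, the following hold on $[0,T]$ for both models, with or without input.*

*(i) The single-neuron problem has a unique solution in law. As $\Delta\to0$, the pair $(m^\Delta,\eta^\Delta)$ converges in law, in the uniform norm, to continuous paths $(m,\eta)$ that satisfy Eq. (6).*

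*(ii) As $N\to\infty$, the pair $(m_N,\eta_N)$ converges in law, in the uniform norm, to $(m,\ \eta+\widetilde\phi/\sqrt2)$.*

*(iii) Fix finitely many times and finitely many neurons in each of $S$, $E\setminus S$, and $I$. Jointly with (ii), the values of $(\delta h_i-\iota1_S(i),\ \zeta_i)$ converge in law to those of copies of the single-neuron solution $(\delta h,\zeta)$ for $m$, independent given $m$. The averages of $h_i(t)$, $\phi(h_i(t))$, and $\delta h_i(t)\delta h_i(t')$ over either population converge jointly to $m(t)$, $\overline\phi(t)$, and $D(t,t')$.*

We state four lemmas and deduce the theorem from them. The lemmas are proved in Appendices B–D.

### B. Prescribing the mean activity

For an integer $R\ge1$, let $U_R$ be the set of $R$-Lipschitz paths $u$ on $[0,T]$ with $u(0)=0$. It is compact in the uniform norm $|\cdot|_\infty$. For $u\in U_R$ and $\epsilon\in[0,1]$, define the *driven network* by

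$$
f=\phi(h),\qquad h=e^{-t}h(0)+\iota1_S+gu+Wb,\qquad b=PLf-\epsilon uv.\tag{7}
$$

This is a Lipschitz differential equation for $Lf$, so it has a unique solution. We write $f^\theta=f^{u,\epsilon}(t)$ for $\theta=(u,\epsilon,t)$ in $\Theta=U_R\times[0,1]\times[0,T]$, and similarly for $h$ and $b$. We omit $\epsilon$ when it is zero.

The output of the driven network is

$$
\Phi_N(u,t)=\sqrt n\,\big\langle v f^{u,\tau/\sqrt n}(t)\big\rangle .
$$

It is *causal*, meaning that it depends on $u$ only up to time $t$. Integrating Eq. (1) and using Eq. (2) shows that the original network is the driven network with $\epsilon=\tau/\sqrt n$ and $u=c_N:=L\eta_N$. Hence

$$
\dot c_N+c_N=\eta_N=\Phi_N(c_N,t).\tag{8}
$$

**Lemma 1.** *Fix $R$ and $p$, and let $B$ be a nonrandom set of at least $s$ neurons. Let each of $x^1,\dots,x^p$ be a vector of the form $b^\theta$ or $Pf^\theta$. Consider the empirical distribution of*

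$$
\big(h_i(0),(Wx^1)_i,\dots,(Wx^p)_i\big),\qquad i\in B.
$$

*Its bounded-Lipschitz distance from $\nu\otimes\mathcal N\big(0,[\sigma^2\langle x^kx^l\rangle]\big)$ tends to zero in probability, uniformly in the $p$ parameters $\theta\in\Theta$. If $B$ is $E$ or $I$, the same holds for the difference between the two averages of any fixed continuous function of at most quadratic growth.*

The limiting network can be written in the same form as Eq. (7). Take a probability space generated by $h(0)\sim\nu$ and independent standard Gaussians $Z_1,Z_2,\dots$. On this space, let $\langle\cdot\rangle$ denote expectation and $\|\cdot\|$ the $L^2$ norm. Choose an orthonormal basis $(e_k)$ of $L^2$ and define $W_*e_k=\sigma Z_k$. The variables $W_*x$ are centered, jointly Gaussian, and independent of $h(0)$, with

$$
\langle W_*x\;W_*x'\rangle=\sigma^2\langle xx'\rangle .
$$

Solve Eq. (7) in $L^2$ with $W_*$ in place of $W$, with $\epsilon=0$, and without the term $\iota1_S$. Call the solution $f_*^u,h_*^u,b_*^u$. For $m=e^{-t}m_0+gu$, the pair $\delta h=h_*^u-m$ and $\zeta=W_*Pf_*^u$ solves the single-neuron problem. The same construction works for any Lipschitz $m$, with $m-e^{-t}m_0$ in place of $gu$.

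**Lemma 2.** *The single-neuron problem has no other solution in law. Moreover, uniformly in $u,u'\in U_R$ and $t,t'\le T$,*

$$
\langle Pf^u(t)\,Pf^{u'}(t')\rangle\to\langle Pf_*^u(t)\,Pf_*^{u'}(t')\rangle\quad\text{in probability.}
$$

We have $b^u=LPf^u$, and the solution is Lipschitz in $\epsilon$ (Appendix A). The covariance in Lemma 1 can therefore be replaced by its starred value whenever $\epsilon\le n^{-1/2}$.

### C. Shuffling the labels

For $\epsilon=0$, the labels $v$ do not occur in Eq. (7). Apart from the stimulated neurons, the output is then distributed as the difference between two randomly chosen halves of one population. This leads to the centered Gaussian field $G$ with covariance

$$
\mathbb E\,G(u,t)G(u',t')=\langle f_*^u(t)f_*^{u'}(t')\rangle-\langle f_*^u(t)\rangle\langle f_*^{u'}(t')\rangle.\tag{9}
$$

For $u=u'$, this covariance is $C(t,t')$. Define

$$
\Phi(u,t)=G(u,t)+\frac{\widetilde\phi^u(t)}{\sqrt2},\qquad \widetilde\phi^u=\langle\phi(h_*^u+\iota)-\phi(h_*^u)\rangle .
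$$

**Lemma 3.** *The field $\Phi$ has a causal version that is continuous on every $U_R\times[0,T]$, and the expected supremum of $|\Phi|$ on this set is $O(\sqrt R)$. On each such set, $\Phi_N\to\Phi$ in law in the uniform norm.*

**Lemma 4.** *Almost surely, the equation*

$$
\dot c+c=\Phi(c,t),\qquad c(0)=0,\tag{10}
$$

*has at most one Lipschitz solution.*

### D. Restoring the feedback: proof of the theorem

Let $c^\Delta$ solve Eq. (10) with the right-hand side held at $\Phi(c^\Delta,t_k)$ on $[t_k,t_{k+1})$. By causality, this is an explicit recursion.

*Both limits solve Eq. (10).* By Lemma 3 and Markov's inequality, there is almost surely an $R$ with $|\Phi|<R/2$ on $U_R\times[0,T]$. As long as the drive has been bounded by $R/2$, we have $|c^\Delta|\le R/2$ and $|\dot c^\Delta|\le R$. The path stopped at that time then lies in $U_R$, so the current drive is strictly below $R/2$. Thus $c^\Delta\in U_R$ for all $\Delta$.

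Since $U_R$ is compact and $\Phi$ is uniformly continuous there, the paths $c^\Delta$ have limit points as $\Delta\to0$, and each satisfies $c=L\Phi(c,\cdot)$. By Lemma 4, Eq. (10) has exactly one solution $c$, and $c^\Delta\to c$.

The path $c_N$ is determined by $\Phi_N$ through Eq. (8), because $\Phi_N$ is causal and, for fixed $N$, Lipschitz in $u$. By Skorokhod's representation, we may assume that almost surely $\Phi_N\to\Phi$ uniformly on every $U_R\times[0,T]$. For the $R$ chosen above and large $N$, the same stopping argument shows that the continuous drive $|\eta_N|$ never reaches $R/2$. So $c_N\in U_R$, every limit point solves Eq. (10), and $c_N\to c$. It follows that $\eta_N\to\Phi(c,\cdot)$ uniformly. This proves (ii), with

$$
m=e^{-t}m_0+gc,\qquad \eta=G(c,\cdot).
$$

*The sampled drive obeys Eq. (5).* Let $a_k$ be the point consisting of the path $c^\Delta$ stopped at $t_k$ and the time $t_k$. Put $\eta_k=G(a_k)$. The point $a_k$ is a function of $\eta_0,\dots,\eta_{k-1}$. Starting from $G_0=G$, with covariance $\mathcal C_0$, define

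$$
\xi_k=\frac{G_k(a_k)}{\sqrt{\mathcal C_k(a_k,a_k)}},\qquad H_k=\frac{\mathcal C_k(\cdot,a_k)}{\sqrt{\mathcal C_k(a_k,a_k)}},
$$

$$
G_{k+1}=G_k-H_k\xi_k,\qquad \mathcal C_{k+1}=\mathcal C_k-H_k\otimes H_k .
$$

If the denominator vanishes, take $H_k=0$ and a fresh standard Gaussian $\xi_k$.

Suppose that, given $\xi_0,\dots,\xi_{k-1}$, the point $a_k$ is fixed and $G_k$ is centered Gaussian with covariance $\mathcal C_k$. Under this conditioning, $\xi_k$ is standard Gaussian and uncorrelated with $G_{k+1}$, hence independent of it. The field $G_{k+1}$ has covariance $\mathcal C_{k+1}$ and vanishes at $a_k$. Therefore

$$
\eta_k=\sum_{l\le k}H_l(a_k)\,\xi_l,
$$

and the supposition holds for $k+1$. The recursion for $\mathcal C_k$ is Cholesky elimination of the matrix $\mathcal C_0(a_k,a_l)$. By causality and Eq. (9), this matrix is $C(t_k,t_l)$ for the path $e^{-t}m_0+gc^\Delta$. We have obtained Eq. (5). Together with $c^\Delta\to c$ and Lemma 2, this proves (i).

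*The microscopic variables.* Return to the original probability space. For large $R$, we have $c_N\in U_R$ with probability close to one as $N\to\infty$. Lemmas 1 and 2 are uniform in $u$, so they apply at the random path $u=c_N$. There,

$$
\delta h-\iota1_S=e^{-t}(h(0)-m_0)+Wb,\qquad \zeta=WPf-\tau n^{-1/2}\eta_NWv .
$$

Over each of $S$, $E\setminus S$, and $I$, the last term has root mean square at most $\|W\|\,|\eta_N|/\sqrt s$, which tends to zero in probability. The empirical distribution in each group therefore approaches the single-neuron law for the path $m_N$. That law depends continuously on the path. The statement on population averages follows from the last part of Lemma 1.

Permutations within the three groups preserve the law of the network and leave $m_N$ unchanged. Given $m_N$ and the empirical distributions, the chosen neurons are thus a uniform sample without replacement from their groups. The groups grow without bound, so the sample is asymptotically independent. This proves (iii). ∎

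## V. Discussion

The features peculiar to critical balance come from two elementary facts. The macroscopic noise is the sampling error of a random division of the neurons into halves. Its non-Gaussian law arises because a Gaussian field is read at points chosen from its own earlier values. These facts replace the generating functional of Ref. [9], and triangularity removes the Jacobian.

The remaining work covers what that calculation takes for granted. Lemmas 1 and 2 establish the conventional MFT, and Lemma 4 replaces the assumption that limits commute.

### A. Closely related results

The mean-field equations are due to Hayakawa and Fukai [9]. So are the use of an auxiliary network with a prescribed uniform input and the stepwise Gaussian sampling of $\eta$. García del Molino *et al.* [10] and Landau and Sompolinsky [11] studied networks of this kind by reduced equations and perturbation theory. We know of no earlier proof of the limit.

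Sherf *et al.* [12] recently derived laws of random collective histories for networks with convergent or divergent motifs. They also prescribe a history and then impose self-consistency, using an expansion about a saddle point. They note that describing the whole random input-output map would require joint statistics for different inputs. Lemma 3 provides such statistics for the present model. A linear precedent is Tao's description of outlier eigenvalues of balanced matrices as zeros of a Gaussian Laurent series [13].

The proof of Lemma 1 is a form of the cavity method [14], applied to about $\sqrt N$ neurons at once. Replacing a large random matrix by an operator on random variables is familiar from the theory of infinitely wide networks [15]. Gaussian conditioning at adaptively chosen points is standard in sequential design [16].

### B. Limitations and future extensions

Ref. [9] carries out its calculation for Gaussian disorder and remarks that other laws of zero mean and unit variance give the same answer. We have proved that remark only for laws with a finite fourth moment, which we need to bound $\|W\|$. For heavier tails, even the conventional MFT is reported as open [6].

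We also use the i.i.d. hypothesis of the model in an essential way. It allows networks that obey Dale's law, for example $\mathcal J_{ij}=\pm1$ with $g_0>\sigma_0$. It does not cover the skewed disorder, mirrored between the two populations, that was used in the simulations of Ref. [9].

Finally, the theorem concerns finite times. It does not address the long-time stability of the fixed points and oscillations examined in Ref. [9].

## Appendix A: Standard tools

Besides Gronwall's inequality, Hoeffding's inequality, and the Lindeberg central limit theorem, we use four classical facts.

**(F1) Operator norm** [17]. Under the assumptions of Sec. II, $\|W\|\to2\sigma$ in probability.

**(F2) Sampling without replacement** [18]. Suppose that vectors $x\in\mathbb R^n$ have uniformly bounded coordinates and that their empirical variances tend to $V$. Choose signs $v_j$ uniformly, subject to $\sum_jv_j=0$. Then $n^{-1/2}\sum_jv_jx_j$ converges in law to $\mathcal N(0,V)$.

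**(F3) Dudley's inequality** [19, Corollary 2.2.8]. Let $X$ be a separable process and $\rho$ a pseudometric, with $\mathbb Ee^{\lambda(X_a-X_{a'})}\le e^{\lambda^2\rho(a,a')^2}$ for all real $\lambda$. Suppose that, for every $r>0$, at most $e^{A/r}$ balls of radius $r$ cover the index set. Then

$$
\mathbb E\sup_{\rho(a,a')\le\gamma}|X_a-X_{a'}|\le\text{const}\cdot\sqrt{A\gamma}.
$$

The set $U_R$ satisfies the covering condition with $A=O(R)$. To see this, approximate $u$ by a lattice path with time step $r/R$ and height step $r$. There are boundedly many choices at each step.

**(F4) Price's theorem** [20]. Let $\psi$ have bounded continuous second derivatives, and let $Z\sim\mathcal N(0,\Sigma)$. Along the segment from one covariance $\Sigma_0$ to another $\Sigma_1$, the derivative of $\mathbb E\psi(Z)$ is $\frac12\sum_{k,l}(\Sigma_1-\Sigma_0)_{kl}\,\mathbb E\,\partial_k\partial_l\psi(Z)$. In particular, $\mathbb E\psi(Z)$ is Lipschitz in $\Sigma$.

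By (F1) and the law of large numbers, there is a constant $\Lambda$ for which the event

$$
\mathcal G=\{\|W\|\le\Lambda,\ \|h(0)\|\le\Lambda\}
$$

has probability tending to one. All pathwise estimates for finite networks are made on $\mathcal G$. The letter $K$ denotes constants that may depend on the model, $T$, $R$, and $p$, but not on $N$.

Subtracting two copies of Eq. (7) and applying Gronwall's inequality shows that $f$, $h$, and $b$ are $K$-Lipschitz in $(u,\epsilon)$, in the norm $\|\cdot\|$. They are also $K$-Lipschitz in $t$, because each coordinate of $Lf$ lies in $U_2$. The same holds for the starred solution. For $\epsilon=0$, tracking the dependence on $R$ gives

$$
\|f^u(t)-f^{u'}(t')\|\le K_0\big(|u-u'|_\infty+R|t-t'|\big),\tag{A1}
$$

with $K_0$ independent of $R$. The same bound holds for $f_*$.

We also use the divided difference

$$
d(h,h')=\int_0^1\phi'\big(h+r(h'-h)\big)\,dr,\qquad \phi(h')-\phi(h)=d(h,h')\,(h'-h).
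$$

It takes values in $[0,1]$ and is Lipschitz in both arguments.

## Appendix B: Mean-field limit of the driven network

**Proof of Lemma 1.** Splitting $B$ into blocks and averaging, we may assume $s\le|B|\le2s$. The comparison laws form a tight family, so it is enough to treat one test function $\psi$ that is 1-Lipschitz and bounded by 1.

A *clamp* $w$ assigns to each $i\in B$ a path in $U_2$ and a number in $[-1,1]$. Use the paths in place of $(Lf)_i$, $i\in B$, in Eq. (7), and solve for the neurons outside $B$. Complete the vector $f^\theta$ with the assigned numbers. Write $x^{\theta,w}$ for the resulting vector $b$ or $Pf$.

This vector has coordinates bounded by $K$. It does not depend on the rows of $W$ or the initial values indexed by $B$. The true vector $x^\theta$ equals $x^{\theta,w}$ when $w$ consists of the true values. With the maximum distance on clamps, Gronwall's inequality gives

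$$
\|x^{\theta,w}-x^{\theta',w'}\|\le K\Big(\operatorname{dist}(\theta,\theta')+\sqrt{|B|/n}\,\operatorname{dist}(w,w')\Big).\tag{B1}
$$

This uses the bounds in $\mathcal G$ only for the rows and initial values outside $B$. We condition on those data.

Fix $\gamma>0$. Choose a $\gamma\sqrt{s/n}$-net of $\Theta$ with $e^{O(n^{1/4})}=e^{o(s)}$ points, and a $\gamma$-net of the clamps with $e^{O(s)}$ points. We make three replacements.

1. *Round $(\theta,w)$ to the nets.* On $\mathcal G$, Eq. (B1) shows that this changes $Wx$ by at most $K\gamma$ in root mean square over $B$.

2. *Replace $w$ by $0$.* For a fixed pair of net points, the variables $(Wx^{\theta,w}-Wx^{\theta,0})_i$, $i\in B$, are independent and centered, with variance at most $Ks/n$. By Chebyshev's inequality, the probability that more than $\gamma s$ of them exceed $\gamma$ in modulus is, for large $N$, at most
$$
2^{2s}\big(Ks/(n\gamma^2)\big)^{\gamma s}.
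$$
Since $s/n\to0$, the sum of these bounds over the $e^{O(s)}$ pairs tends to zero.

3. *Replace the average of $\psi$ by its expectation.* With $w=0$, the terms indexed by $i\in B$ are i.i.d. By Hoeffding's inequality, an error larger than $\gamma$ has probability at most $2e^{-\gamma^2s/2}$. The sum over the $e^{o(s)}$ tuples of net points tends to zero.

With probability tending to one, these replacements change the average of $\psi$ by at most $K\gamma$, for all parameters at once. The coordinates of $x^{\theta,0}$ are bounded. The Lindeberg theorem therefore shows that the remaining expectation differs from its Gaussian value by $o(1)$, uniformly. By Eq. (B1), the covariance differs from $\sigma^2\langle x^kx^l\rangle$ by $O(\sqrt{s/n})$. Letting $\gamma\to0$ proves the first claim.

For the second claim, apply Eq. (B1) with $B=\{i\}$. On $\mathcal G$, it gives $|(Wx^\theta)_i-(Wx^{\theta,0})_i|\le K$. Independence gives $\mathbb E(Wx^{\theta,0})_i^4\le K$. Hence

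$$
\mathbb E\big[1_{\mathcal G}\,\|(|Wx^\theta|-M)_+\|^2\big]\le K/M^2 .
$$

The norm in this expression is $K$-Lipschitz on the compact set $\Theta$. Using a finite net, we see that its supremum tends to zero in probability as $N\to\infty$ and then $M\to\infty$. Also, $\langle h(0)^4\rangle$ is bounded in probability. Test functions of quadratic growth can therefore be truncated, which reduces the second claim to the first. ∎

**Proof of Lemma 2.** Denote the two sides of the claimed limit by $A_N$ and $A_*$. For $f=f^u(t)$ and $f'=f^{u'}(t')$, we have $A_N=\langle ff'\rangle-\tau\langle f\rangle\langle f'\rangle$. The set $S$ contributes $O(s/n)$ to these averages. Lemma 1 and the definition of $W_*$ give, uniformly and in probability,

$$
A_N=\Gamma(\Sigma_N)+o(1),\qquad A_*=\Gamma(\Sigma_*).
$$

Here $\Sigma$ is $\sigma^2$ times the Gram matrix of $b^u(t)$ and $b^{u'}(t')$. The function $\Gamma(\Sigma)$ is the same expression evaluated with $h(0)\sim\nu$ and with the two values of $Wb$ replaced by an independent $\mathcal N(0,\Sigma)$ pair. By (F4), $\Gamma$ is $K$-Lipschitz in $\Sigma$.

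Each entry of $\Sigma$ is obtained from $\sigma^2A$ by applying $L$ in both time variables. Let $e(t)$ be the supremum of $|A_N-A_*|$ over both paths and both times up to $t$. Then

$$
e(t)\le o(1)+K\int_0^t\!\!\int_0^te(\max(r,r'))\,dr\,dr'\le o(1)+2KT\int_0^te(r)\,dr .
$$

Gronwall's inequality gives $e(T)\to0$ in probability. The kernels $A$ of any two solutions of the single-neuron problem satisfy the same inequality without the $o(1)$ term. They therefore coincide, and so do the laws of the solutions. ∎

## Appendix C: Gaussian limit of the output

**Proof of Lemma 3.** Apply (F3) to $G$ with $\rho=\|f_*^u(t)-f_*^{u'}(t')\|$. We have $\rho\le2$, and Eq. (A1) gives $A=O(R)$. This yields a continuous version and the bound $O(\sqrt R)$. Causality holds almost surely at each point, and hence everywhere by continuity. The term $\widetilde\phi^u$ is causal, Lipschitz, and bounded by 2.

Choose a fixed set $S'\subset I$ of $s$ neurons, and let $O$ be the complement of $S\cup S'$. Then $\sum_Ov_j=0$, and

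$$
\Phi_N=\frac1{\sqrt n}\sum_{j\in O}v_jf_j^u+\frac1{\sqrt n}\Big(\sum_{j\in S}f_j^u-\sum_{j\in S'}f_j^u\Big)+\tau\big\langle vq^{1/\sqrt n}\big\rangle,
$$

where $q^\epsilon=(f^{u,\epsilon}-f^u)/\epsilon$. We show that the first term converges to $G$ in law. The other two converge to $\widetilde\phi^u/\sqrt2$ and $0$, uniformly and in probability.

*The sampling error.* For $\epsilon=0$, the law of the family $(f^u)_u$ is invariant under permutations of $O$. We may therefore replace $v$ on $O$ by an independent, uniformly chosen balanced sign vector, without changing the law of the first term.

Condition on $W$ and $h(0)$. By Lemmas 1 and 2, the empirical covariances over $O$ converge in probability to Eq. (9). Applying (F2) to linear combinations gives convergence of the finite-dimensional distributions.

The signs can be generated by pairing the neurons of $O$ at random and tossing a fair coin for each pair. Given the pairs $\{i,j\}$, we have for any vector $x$

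$$
\mathbb E\exp\Big(\frac{\lambda}{\sqrt n}\sum_Ov_jx_j\Big)=\prod_{\{i,j\}}\cosh\frac{\lambda(x_i-x_j)}{\sqrt n}\le e^{\lambda^2\|x\|^2}.
$$

Thus Eq. (A1) and (F3) give tightness in the uniform norm.

*The stimulus.* Apply Lemmas 1 and 2 with $B=S$ and $B=S'$. The averages of $f^u$ over these sets tend uniformly to $\langle\phi(h_*^u+\iota)\rangle$ and $\langle\phi(h_*^u)\rangle$. Since $s/\sqrt n\to1/\sqrt2$, the second term tends to $\widetilde\phi^u/\sqrt2$.

*The fine tuning.* We compare $\epsilon'=n^{-1/2}$ with a fixed $\epsilon\ge\epsilon'$. Write $q^\epsilon=d^\epsilon y^\epsilon$, where

$$
d^\epsilon=d(h^u,h^{u,\epsilon}),\qquad y^\epsilon=\frac{W(b^{u,\epsilon}-b^u)}{\epsilon}=W(PLq^\epsilon-uv).
$$

Subtraction gives

$$
q^{\epsilon'}-q^\epsilon=d^{\epsilon'}WPL(q^{\epsilon'}-q^\epsilon)+(d^{\epsilon'}-d^\epsilon)y^\epsilon .
$$

We have $|d^{\epsilon'}-d^\epsilon|\le1$ and $\|d^{\epsilon'}-d^\epsilon\|\le K\epsilon$. By Gronwall's inequality, for any $M>0$,

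$$
\sup_{u,t}\|q^{\epsilon'}-q^\epsilon\|\le KM\epsilon+K\sup_{u,t}\|(|y^\epsilon|-M)_+\|.
$$

For fixed $\epsilon$, Lemma 1 compares $y^\epsilon$ with a Gaussian of variance $\sigma^2\|b^{u,\epsilon}-b^u\|^2/\epsilon^2\le K$. The last supremum is therefore at most $K/M+o(1)$, with $K$ independent of $\epsilon$ and $M$.

Lemma 1 also gives $\langle vq^\epsilon\rangle=o(1)$ uniformly in $(u,t)$, because its comparison law is the same for $E$ and $I$, and $s/n\to0$. Taking $M=\epsilon^{-1/2}$, we obtain

$$
\sup_{u,t}\big|\langle vq^{1/\sqrt n}\rangle\big|\le K\sqrt\epsilon+o(1).
$$

Since $\epsilon$ is arbitrary, the third term tends to zero. ∎

## Appendix D: Uniqueness for the scalar equation

**Proof of Lemma 4.** Fix $R$. For $u\in U_R$, $z\in U_1$, and $0<\lambda\le2R$, put $q=(f_*^{u+\lambda z}-f_*^u)/\lambda$. Then

$$
q=dy,\qquad d=d(h_*^u,h_*^{u+\lambda z}),\qquad y=gz+W_*PLq .
$$

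We first show that $q$ is Lipschitz in $(u,z,\lambda,t)$ as a map into $L^2$. Since $W_*x$ is Gaussian, its $L^4$ norm satisfies $\|W_*x\|_4\le K\|x\|$. Hence $h_*^u(t)$ is Lipschitz into $L^4$ on $U_{3R}\times[0,T]$, and $d$ is Lipschitz into $L^4$ in all four variables. Equation (A1) gives $\|q\|\le K$. Consequently $\|y\|_4\le K$, and $y$ is Lipschitz in $t$ into $L^2$. By Hölder's inequality, the product $q=dy$ is Lipschitz in $t$ into $L^2$.

For two choices of $(u,z,\lambda)$, we have

$$
q'-q=d'\,W_*PL(q'-q)+g\,d'(z'-z)+(d'-d)y .
$$

The last term has norm at most $\|d'-d\|_4\|y\|_4$. Gronwall's inequality now gives the Lipschitz bound in $(u,z,\lambda)$.

By Eq. (9), the increments of the Gaussian field $[G(u+\lambda z,t)-G(u,t)]/\lambda$ have variance at most $\|q-q'\|^2$. By (F3), this field is almost surely uniformly continuous in $(u,z,\lambda,t)$. It vanishes at $z=0$. Since $\widetilde\phi^u$ is Lipschitz in $u$, there is a random nondecreasing function $\omega$, with $\omega(0+)=0$, such that

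$$
|\Phi(u+\lambda z,t)-\Phi(u,t)|\le\lambda\,\omega(|z|_\infty).\tag{D1}
$$

Almost surely, such a function exists for every integer $R$.

Let $c,c'\in U_R$ solve Eq. (10), and choose $\gamma>0$ with $\gamma+\omega(\gamma)<1$. Suppose that the solutions agree up to time $t_0$. Stop both at $\min(t_0+\gamma,T)$, and let $\lambda$ be the Lipschitz constant of their difference. If $\lambda>0$, that difference is $\lambda z$ with $z\in U_1$ and $|z|_\infty\le\gamma$. Causality and Eqs. (10) and (D1) then give

$$
\lambda\le\lambda\gamma+\lambda\,\omega(\gamma)<\lambda,
$$

which is impossible. The solutions therefore agree for a further time $\gamma$. Starting from $t_0=0$, we conclude that they agree on $[0,T]$. ∎
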